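# Stable Recovery of a Recommender's Objective in Generic Restless Bandits: Application to Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who watches a recommender would like to know what it optimizes. Inverse reinforcement learning suggests that this is hopeless, because a deterministic policy is usually optimal for many rewards. We show that competition between items generically removes this ambiguity. The recommender selects $m$ of $n$ items, with $2\le m\le n-2$. Item states are observed, lie on a closed manifold of dimension $d\ge2$, and evolve with positive transition densities.

For an open dense set of $C^k$ models, $k\ge2$, one optimal policy determines the discount factor and the whole reward function, up to scale and an additive constant. The recovery is stable: a policy with mean regret $\eta$ determines them within $O(\sqrt\eta)$ among uniformly bounded rewards, and this exponent is sharp. From $N$ passive trajectories of a near-optimal recommender with unknown dynamics, we estimate them with error $O(\sqrt\eta+(\log N/N)^{k/(2k+2d)})$. The constants depend on the model. For optimal recommenders, this gives a test for a change of objective that remains valid when the content dynamics change.

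**Keywords:** Auditing, recommender systems, inverse reinforcement learning, restless bandits, identifiability.

## 1 Introduction

A platform may display different content because it pursues a new goal, or because the content itself behaves differently. Telling these cases apart requires information about the platform's objective.

Bazzaoui, Jonckheere, Le Merrer and Trédan [3] model a recommender as a restless bandit that is optimal for an unknown objective. They also assume that it ranks items by an index, and they fit a surrogate of that index to detect changes of policy. Their test needs the same initial law and the same dynamics in both episodes. They leave open the question of what the system optimizes.

A ranking seems too poor to answer this question, since it is unchanged by any increasing transformation of the index. However, an optimal recommender generically does not follow an index. Its choice between two items can be reversed by moving a *third* item, whose own status stays the same. The third item contributes equally to the immediate reward of both choices, so it acts only through the future. We show that such reversals reveal the objective.

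Our contributions, for observed states of dimension at least two, are the following.

- For generic dynamics and $n\ge3$, every nonconstant $C^1$ reward and every positive discount factor are identified from optimal trajectories, up to the scale and origin of the reward (Theorem 1).
- For $2\le m\le n-2$, the inverse problem is stable on an open dense set of models, with a sharp exponent (Theorems 2 and 3). This is the main result. Competing rewards are arbitrary continuous functions.
- On that set, we estimate the objective of a near-optimal recommender at a polynomial rate whose exponent does not depend on $n$ (Theorem 4). For optimal recommenders, we test whether the objective has changed (Theorem 5).

## 2 Previous Work

The ambiguity of inverse reinforcement learning (IRL) is classical [13, 12]. For unregularized experts in continuous spaces, Kamoutsi et al. [8] characterize and approximate the set of compatible rewards. The main identification theorems concern experts that randomize, through entropy regularization or utility shocks. They also require several experts or restrictions on the reward [9, 4, 15]; see [14] for a recent survey. There, choice probabilities reveal differences of values. A deterministic recommender reveals only their signs.

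Several earlier ideas are related to ours. Abbring and Daljord [1] identify the discount factor using variables that affect the future but not the current reward. Our third item is such a variable, supplied by the model itself. Debreu [5] obtains cardinal utilities from additive preference orders, whereas we observe only the best action in each state. Generic rigidity is also known in inverse optimal control with continuous controls [7]. Our condition (R1) below is a completeness condition as in [11]; the genericity of completeness is studied in [2].

For restless bandits, Whittle's index policy [17] is in general not optimal, although it is asymptotically optimal under a stability condition [16]. Jain et al. [6] fit rewards through a smoothed Whittle policy, and evaluate the resulting policy. To our knowledge, no earlier result recovers a nonparametric reward and the discount factor stably from a single deterministic expert with finitely many actions.

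## 3 Problem Formulation

### 3.1 Black-Box Interaction Model

Item states lie in a compact connected smooth Riemannian manifold $\mathcal S$ without boundary, of dimension $d\ge2$ and volume one. A sphere of normalized embeddings is an example. A corpus is $C=(s_1,\dots,s_n)\in\mathcal S^n$. A slate $A$ is a set of $m$ items, with indicators $A_i\in\{0,1\}$.

Given the past, items move independently, and item $i$ moves with density $p_{A_i}(s_i,\cdot)$. We fix an integer $k\ge2$. The *dynamics* $p=(p_0,p_1)$ consist of two strictly positive transition densities in $C^k(\mathcal S\times\mathcal S)$. We write

$$P_af(s)=\int p_a(s,y)f(y)\,dy,\qquad P_AY(C)=\int Y(y)\prod_ip_{A_i}(s_i,y_i)\,dy,$$

and $f_A(C)=\sum_{i\in A}f(s_i)$.

The auditor observes $N$ i.i.d. trajectories $(C_t,A_t)_{t=1}^T$, with $T\ge3$. The initial law is arbitrary, the dynamics are unknown, and no intervention is possible.

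### 3.2 Objective Model

An *objective* is a pair $\theta=(\rho,\beta)$. Here $\beta\in[0,1)$ is the discount factor, and the continuous function $\rho$ gives the reward for recommending an item. The value, action values and regrets are defined by

$$V=\max_AQ_A,\qquad Q_A=\rho_A+\beta P_AV,\qquad R_A=V-Q_A.$$

A policy is optimal if it plays only slates of zero regret. Primes denote the same quantities for another objective $\theta'$.

Positive affine changes of $\rho$ preserve optimal slates, and a constant reward makes every slate optimal. We therefore normalize all objectives by $\int\rho=0$ and $\|\rho\|_2=1$, and set

$$\operatorname{dist}(\theta,\theta')^2=\|\rho-\rho'\|_2^2+|\beta-\beta'|^2.$$

General item rewards $r(s,a)$ reduce to this form by potential shaping [12]. Indeed, for $f=(\mathrm{Id}-\beta P_0)^{-1}r(\cdot,0)$, the reward $r(\cdot,a)+\beta P_af-f$ has the same regrets and vanishes at $a=0$.

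Let $\mathcal M$ be the space of models $M=(\rho,\beta,p)$ with $\rho\in C^k$ and $\beta>0$. Rewards and dynamics carry the $C^k$ topology. A set is *residual* if it contains a countable intersection of open dense sets. Residual sets of dynamics are dense, by Baire's theorem.

## 4 Surrogate Objective Estimator

We first establish identification, then stability, and finally construct the estimator. Proofs are in Appendix A.

### 4.1 Identification

An index policy recommends the $m$ items with the largest values $I(s_i)$, for some function $I$, and breaks ties by item label.

**Theorem 1.** *Let $n\ge3$ and $1\le m<n$. For a residual set of dynamics $p$, every objective $\theta$ with $\rho\in C^1$ and $\beta>0$ has the following properties.*

*(i) No index policy plays an optimal slate at almost every corpus.*

*(ii) Let $p'$ be any dynamics and $\theta'$ any objective with $\beta'>0$. If optimal policies for $(\theta,p)$ and $(\theta',p')$ generate the same law of trajectories, then $p'=p$ and $\theta'=\theta$.*

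Some dynamics must be excluded. If $p_0=p_1$, ranking by $\rho$ is optimal for every increasing transform of $\rho$ and every discount factor.

### 4.2 Stability

Identification alone could be destroyed by an arbitrarily small error of the recommender or the auditor. The next theorem rules this out.

**Theorem 2.** *Let $2\le m\le n-2$. There is an open dense set $\mathcal G\subset\mathcal M$ with the following property. For each $(\theta,p)\in\mathcal G$ there is $K<\infty$ such that, for every objective $\theta'$ and every $\tau\ge0$,*

$$\operatorname{dist}(\theta,\theta')^2\le K\|\rho'\|_\infty^2\left(\tau^2+\int_{\mathcal S^n}\min_A\big[R_A+(R'_A-\tau)_+\big]\,dC\right).\tag{1}$$

*Both regrets are computed under $p$. The constant $K$ can be chosen locally uniformly on $\mathcal G$.*

Take $\tau=0$. If some policy has regret at most $\eta$ on average over $\mathcal S^n$ under both objectives, then they are within $O(\|\rho'\|_\infty\sqrt\eta)$ of each other. No derivative of $\rho'$ enters this bound. The square root cannot be improved.

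**Theorem 3.** *For a dense set of models $(\theta,p)\in\mathcal M$, the following holds as $\varepsilon\downarrow0$. There are an objective $\theta'$ with $\operatorname{dist}(\theta,\theta')\asymp\varepsilon$ and $\|\rho'-\rho\|_{C^k}=O(\varepsilon)$, and a deterministic policy whose mean regret is $O(\varepsilon^2)$ and whose maximal regret is $O(\varepsilon)$ under both objectives.*

### 4.3 Minimum-Regret Estimator

The auditor knows a bound $L$. An objective is *admissible* if $\|\rho\|_{C^k}\le L$ and $\beta\le1-1/L$. A transition density is admissible if its $C^k$ norm is at most $L$. Set

$$h=(\log N/N)^{1/(2k+2d)},\qquad\delta=h^k.$$

From each trajectory, keep $(C,A,C^+)=(C_2,A_2,C_3)$. Split the sample into two halves. All nets below are smallest $\delta$-nets of admissible elements in the supremum norm.

**Dynamics.** Cover $\mathcal S$ by $O(h^{-d})$ balls of radius $h$ in a fixed finite atlas. For each ball $O$ and each $a\in\{0,1\}$, minimize the first-half average of

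$$\mathbf 1\{s_1\in O,\ A_1=a\}\left(\int q(s_1,y)^2\,dy-2q(s_1,s_1^+)\right)\tag{2}$$

over a net of admissible densities $q$ restricted to $O\times\mathcal S$. Define $\hat p_a(s,\cdot)$ using the first ball that contains $s$.

**Objective.** Let $\hat R'$ be the regret of $\theta'$ under $\hat p$. Minimize the second-half average of

$$\tau^2+\big(\hat R'_A(C)-\tau\big)_+\tag{3}$$

over $\tau\in\{0,\delta,\dots,N\delta\}$ and a net of admissible objectives $\theta'$. Call the result $(\hat\tau,\hat\theta)$. This is a variant of the suboptimality loss of inverse optimization [10].

**Theorem 4.** *Let $2\le m\le n-2$, and let $(\theta,p)\in\mathcal G$ be admissible. There are $\eta_0>0$ and $K<\infty$, depending on $L$ and locally uniform in the model, with the following property. Let the recommender follow any policy, possibly randomized or history-dependent, such that $\mathbb E[R_A(C)\mid C]\le\eta_0$. Put $\eta=\mathbb ER_A(C)$. Then, with probability at least $1-2/N$,*

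$$\operatorname{dist}(\hat\theta,\theta)\le K\left(\sqrt\eta+(\log N/N)^{k/(2k+2d)}\right).$$

Up to the logarithm, the second term is the usual rate for estimating the transition density of one item, although the policy is a function of $nd$ variables. By Theorem 3, no estimator improves the order of the first term in general.

## 5 Change Detection Problem

We observe $N$ trajectories in each of two episodes, with models $(\theta_1,p^{(1)})$ and $(\theta_2,p^{(2)})$. The dynamics and the initial laws may differ. We test

$$H_0:\theta_1=\theta_2,\qquad H_1:\theta_1\ne\theta_2.$$

Under $H_0$ the policy itself may change, because the recommender adapts to the new dynamics. We reject $H_0$ when $\operatorname{dist}(\hat\theta_1,\hat\theta_2)>\delta\log N$.

**Theorem 5.** *Let $2\le m\le n-2$. Suppose that both models are admissible and lie in $\mathcal G$, and that both recommenders are optimal. There is $N_0$, locally uniform in the two models, such that for $N\ge N_0$ the test rejects with probability at most $4/N$ under $H_0$, and with probability at least $1-4/N$ when $\operatorname{dist}(\theta_1,\theta_2)\ge2\delta\log N$.*

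## 6 Discussion

**Limitations of the modeling.** Rewards are additive over items, and states are fully observed. We do not treat $d=1$ or $n=2$. We do not claim stability for $m\in\{1,n-1\}$, or for state spaces with a boundary.

**Constants and computation.** Genericity is topological, and $K$ comes from a compactness argument. It depends on $n$. We expect it to be large when an index policy is nearly optimal, as can happen in large corpora [16]. The estimator is not computationally efficient, and we do not claim that its rate in $N$ is optimal.

**Index surrogates.** The two assumptions of [3], exact optimality and an index representation, are generically incompatible in our setting. An index may still predict the slates well. However, our recovery of the objective uses precisely the decisions that an index cannot reproduce.

## 7 Conclusion

In generic restless bandits of the kind considered here, passive observation of a near-optimal recommender determines its reward and its discount factor stably. An audit can therefore separate a change of objective from a change of content. Explicit constants and efficient estimators remain open.

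## A Proofs

The positive constants $K$ and $\kappa$ may change from line to line. Local computations use coordinates, and $\nabla_i$ differentiates in $s_i$. A *hypersurface* is a nonempty $C^1$ submanifold of $\mathcal S$ of dimension $d-1$, however small. A function is *centered* if its integral is zero.

A symmetric $Y\in L^2(\mathcal S^n)$ is *additive* if $Y=\sum_if(s_i)$ for some $f$. By the Hoeffding decomposition, this holds exactly when $Y$ is orthogonal to all tensor products with centered factors in two fixed positions.

The value $V$ is symmetric. When $\rho\in C^1$, each $Q_A$ is $C^1$ and $V$ is Lipschitz.

### A.1 Rich Dynamics

Let $\mathcal F=\{P_0u_0+P_1u_1:u_0,u_1\in L^2(\mathcal S)\}$. This space contains the constants. For symmetric $Y$ and a slate $A$ containing 1 but not 2, put

$$\omega_Y(s)=(\nabla_1-\nabla_2)P_AY(s,\dots,s).$$

We call $p$ *rich* if it satisfies three conditions.

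- **(R1)** If $P_0u_0+P_1u_1$ is constant on a ball, then $u_0$ and $u_1$ are constant.
- **(R2)** Two elements of $\mathcal F$ that vanish on a common hypersurface are linearly dependent.
- **(R3)** If $Y\in L^2(\mathcal S^n)$ is symmetric and $\omega_Y$ is the differential of a function, then $Y$ is additive.

Under (R1), a nonzero element of $\mathcal F$ cannot vanish on a ball. Moreover, as $s$ ranges over any ball, the functions $p_a(s,\cdot)$ span a dense subspace of $L^2$. Their differences span a dense subspace of the centered functions.

**Lemma 1.** *Rich dynamics form a residual set.*

*Proof.* Sums of products of smooth functions are dense in $C^k(\mathcal S\times\mathcal S)$. Hence the *finite-rank* dynamics

$$p_a(s,y)=1+\sum_j\psi_{aj}(s)e_j(y),$$

with smooth $\psi_{aj}$ and smooth centered $e_j$, are dense. We may enlarge $E=\operatorname{span}(e_j)$ by adding zero coefficients. Using bump functions, we may perturb the values and first derivatives of the $\psi_{aj}$ independently at finitely many points. Fix a countable base of balls, and a countable family $\mathcal E$ of smooth centered functions that is dense among centered $L^2$ functions.

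*Condition (R1).* Fix a ball $O$, functions $e,e'\in\mathcal E$, and a rational $\varepsilon>0$. Require that $(e,e')$ lie at $L^2$ distance less than $\varepsilon$ from the span of the differences of the pairs $(p_0(s,\cdot),p_1(s,\cdot))$, $s\in O$.

This requirement is open. It is also dense: take finite-rank dynamics with $e,e'\in E$, and make the pairs affinely independent at $2\dim E+1$ points of $O$. Together, these countably many requirements imply (R1).

*Condition (R3).* In a fixed chart, let $\partial_1,\partial_2$ differentiate the first two coordinates of $s$. Define an element of $L^2(\mathcal S^n)$ by

$$\Theta(s)=(\partial_2p_1\otimes\partial_1p_0-\partial_1p_1\otimes\partial_2p_0)\otimes p_1^{\otimes(m-1)}\otimes p_0^{\otimes(n-m-1)},$$

where every factor is evaluated at $(s,\cdot)$.

Let $G(x,y)$ be the value of $P_AY$ when the items of $A$ are at $x$ and the others are at $y$. On the diagonal, $\omega_Y=\nabla_xG/m-\nabla_yG/(n-m)$, and $\nabla_xG+\nabla_yG$ is a differential. It follows that

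$$(d\omega_Y)_{12}=\Big(\frac1m+\frac1{n-m}\Big)(G_{x_2y_1}-G_{x_1y_2})=n\langle Y,\Theta(s)\rangle.$$

So the hypothesis of (R3) makes $Y$ orthogonal to every $\Theta(s)$.

For finite-rank dynamics, $\Theta(s)$ is a polynomial function of the values and derivatives of $p_0,p_1$ at $s$. These form a point of $(1+E)^2\times E^4$. Let $W$ be the span of all values of this polynomial map. It contains

$$e\otimes e'\otimes(1+f)^{\otimes(n-2)}\qquad(e,e',f\in E).\tag{4}$$

The preimage of a proper subspace of $W$ is a proper algebraic set, so it is nowhere dense. Successive small perturbations at $\dim W$ points therefore make the $\Theta(s)$ span $W$.

As for (R1), we conclude that on a residual set the closed span of the $\Theta(s)$ contains (4) for all $e,e',f\in\mathcal E$. By scaling and density, it then contains $e\otimes e'\otimes u^{\otimes(n-2)}$ for all centered $e,e'$ and all $u\in L^2$. Polarization and the symmetry of $Y$ give (R3).

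*Condition (R2).* Fix a closed ball $O$ inside a chart and an integer $\ell$. Call $p$ *bad* if there are $F,F'\in\mathcal F$ such that:

- both are represented by pairs $(u_0,u_1)$ of norm at most $\ell$;
- they are orthonormal in $L^2(O)$;
- both vanish on the image of one $\ell$-bi-Lipschitz map $[0,1]^{d-1}\to O$.

The bad set is closed, by weak compactness in $L^2$ and the Arzelà–Ascoli theorem. If (R1) holds and (R2) fails, then $p$ is bad for some $\ell$ and some $O$ from a countable base. So it suffices to show that each bad set has empty interior.

Approximate $p$ by finite-rank dynamics whose coefficients, listed as $\psi_1,\dots,\psi_J$, are polynomials on $O$. Regard them as polynomials of degree at most $q$, with $q>J+d$. Put $N_q=\binom{q+d}d$.

Reducible and constant polynomials are covered by finitely many smooth families of products, with

$$N_j+N_{q-j}\le N_1+N_{q-1}\le N_q-(q-d)$$

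parameters, where $1\le j<q$. Suppose that $\lambda_0+\sum_j\lambda_j\psi_j$ is such a product and $(\lambda_1,\dots,\lambda_J)\ne0$. Solving for one $\psi_j$ describes the tuple by at most $JN_q-(q-d)+J<JN_q$ parameters. Such tuples form a null set.

After an arbitrarily small perturbation, every nonconstant element of $\operatorname{span}(1,\psi_1,\dots,\psi_J)$ is therefore an irreducible polynomial on $O$. Two independent elements are then coprime, so their common zeros have dimension at most $d-2$. The perturbed dynamics are not bad. □

### A.2 Ties and Pivots

A *simple tie at $s$* is a corpus with $s_1=s$ and the following properties. Exactly two slates are optimal: a slate $A$ containing 1 but not 2, and the slate $B$ obtained by exchanging 1 for 2. Moreover, $D=Q_A-Q_B$ has $\nabla_1D\ne0$ and $\nabla_2D\ne0$. A simple tie is a *pivot* if $\nabla_jD\ne0$ for every item $j$.

For $j\ge3$, the function $s_j\mapsto D$ belongs to $\mathcal F$, because the reward of item $j$ cancels.

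**Lemma 2.** *Let $I,e$ be functions on $\mathcal S$. Suppose that every corpus has a slate $A$ with $I_A(C)=\sum_ie(s_i)$. Then $I$ and $e$ are constant.*

*Proof.* The corpora $(s,\dots,s)$ give $ne=mI$. The corpus $(x,s,\dots,s)$ then gives $(A_1-m/n)(I(x)-I(s))=0$, and $A_1\ne m/n$. □

**Lemma 3.** *Let $\rho\in C^1$. In a corpus $C$, let $J\supset\{1,2\}$ be a set of items that are all in state $s$. Suppose that all optimal slates agree outside $J$. Suppose that one of them, $A$, contains 1 but not 2, and that $w=(\nabla_1-\nabla_2)Q_A(C)\ne0$. Then there is a simple tie with $s_1=s_2=s$.*

*Proof.* Choose $\xi$ with $w\cdot\xi=1$. Move each item $i\in J$ to $s+ta_i\xi$. Here $a_1=a_2=0$, $a_i=1$ on the rest of $A\cap J$, and $a_i=-1$ on the remaining items of $J$.

By symmetry, the action value of any previously optimal slate $A'$ becomes

$$t\sum_{i\in A'\cap J}a_i+o(t)$$

plus a term independent of $A'$. For small $t>0$, only $A$ and $B$ can thus be optimal. They tie because $s_1=s_2$. Finally, $\nabla_1D=-\nabla_2D=(\nabla_1-\nabla_2)Q_A$, which tends to $w$. □

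In Lemmas 4–6, the dynamics are rich, $\rho\in C^1$ is nonconstant, $0<\beta<1$, and $n\ge3$.

**Lemma 4.** *(i) A simple tie exists.*

*(ii) For every positive continuous density $q$ on $\mathcal S^{n-2}$, the kernel $\bar V(x,y)=\int V(x,y,z)q(z)\,dz$ has infinite rank. In particular, $V$ is not additive.*

*(iii) Fix $i\in\{1,2\}$ and $j\ge3$. Freeze the other items, and write $D(x,y)$ with $x=s_i$ and $y=s_j$. The functions $D(\cdot,y)-D(\cdot,y')$ span an infinite-dimensional subspace of $\mathcal F$.*

*Proof.* (i) Put $w=\nabla\rho+\beta\omega_V$. Wherever $w(s)\ne0$, Lemma 3 applies to $(s,\dots,s)$.

Suppose that $w\equiv0$. By (R3), $V=\sum_if(s_i)$, with $f$ continuous. The Bellman equation becomes

$$\sum_i(f-\beta P_0f)(s_i)=\max_AI_A(C),\qquad I=\rho+\beta(P_1-P_0)f.$$

By Lemma 2, both $f-\beta P_0f$ and $I$ are constant. Then $f$ is constant, and so is $\rho$, a contradiction.

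(ii) Suppose that $\bar V(x,y)=\sum_la_l(x)b_l(y)$, with a minimal finite number of terms. The factors are linear combinations of sections of $\bar V$, so they are Lipschitz. By Rademacher's theorem, they are all differentiable at some $s$ with $w(s)\ne0$. Symmetry then gives, for every $\xi$,

$$\bar V(s+t\xi,s-t\xi)-\bar V(s,s)=o(t).$$

On the other hand, let $A$ be optimal at $(s,s,z)$. Comparing $V$ with the action values of $A$ and of its image under the exchange of items 1 and 2 gives

$$\liminf_{t\downarrow0}\frac{V(s+t\xi,s-t\xi,z)-V(s,s,z)}t\ge\big|(\nabla_1-\nabla_2)Q_A(s,s,z)\cdot\xi\big|.$$

The tie given by Lemma 3 persists when $z$ moves slightly. So, for a suitable $\xi$, the right side is positive on an open set of $z$. The quotients are bounded, and Fatou's lemma gives a contradiction.

(iii) Take $i=1$; the other case is symmetric. Put $a=A_j=B_j$. If $\sum_l\lambda_l=0$ and $\nu=\sum_l\lambda_lp_a(y_l,\cdot)$, then

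$$\sum_l\lambda_lD(\cdot,y_l)=\beta\big(P_1\bar V_A\nu-P_0\bar V_B\nu\big).\tag{5}$$

Here $\bar V_A$ and $\bar V_B$ are integral operators as in (ii), with $q$ the transition density of the frozen items under $A$ and $B$ respectively.

These $\nu$ are dense among centered functions. By (ii), the functions $\bar V_A\nu$ span an infinite-dimensional space. By (R1), the map $(u_0,u_1)\mapsto P_0u_0+P_1u_1$ has a one-dimensional kernel. The claim follows. □

**Lemma 5.** *If there is a simple tie at $s$, then there is a pivot at $s$.*

*Proof.* Fix $j\ge3$, and vary only $x=s_2$ and $y=s_j$. Suppose that $\nabla_yD=0$ at all nearby zeros of $D$. Since $\nabla_xD\ne0$, the implicit function theorem shows that the zero set is locally $H\times O$, with $H$ a hypersurface and $O$ a ball.

For $x\in H$, the function $D(x,\cdot)\in\mathcal F$ vanishes on $O$, hence everywhere. So every difference $D(\cdot,y)-D(\cdot,y')$ vanishes on $H$. This contradicts (R2) and Lemma 4(iii).

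Thus there are arbitrarily close simple ties at $s$ with $\nabla_jD\ne0$. Apply this successively for $j=3,\dots,n$. Nonzero gradients stay nonzero under small moves. □

The next lemma shows that the decision boundary near a single pivot determines the continuation value everywhere, up to scale and an additive function.

**Lemma 6.** *Let $C^*$ be a pivot. Let $Y\in L^2(\mathcal S^n)$ be symmetric, and let $g$ be continuous near $s_1^*$ and $s_2^*$. Suppose that*

$$D'=g(s_1)-g(s_2)+(P_A-P_B)Y$$

*vanishes on $\{D=0\}$ near $C^*$. Then there are $c\in\mathbb R$ and $f\in L^2(\mathcal S)$ such that $D'=cD$ near $C^*$ and*

$$Y=c\beta V+\sum_if(s_i)\quad\text{almost everywhere on }\mathcal S^n.$$

*Proof.* Fix $j\ge3$, and freeze the other items $C_{-j}$ near $C^*_{-j}$. As functions of $s_j$, both $D$ and $D'$ belong to $\mathcal F$. They vanish on a common hypersurface, and $D\not\equiv0$. By (R2),

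$$D'=c_j(C_{-j})D\qquad\text{for all }s_j\in\mathcal S.\tag{6}$$

Evaluating at a fixed $s_j$ where $D\ne0$ shows that $c_j$ is continuous.

In a small product of balls $O_1\times\dots\times O_n$ around $C^*$, the set $\{D\ne0\}$ is dense. So the functions $c_3,\dots,c_n$ agree there. Their common value is a function $c(s_1,s_2)$.

Now freeze $s_2,s_4,\dots,s_n$. Take independent functions $F_1,F_2$ in the space of Lemma 4(iii), with $i=1$ and $j=3$. On a ball inside $O_1$ where $F_2\ne0$, the ratio $F_1/F_2$ is nonconstant by (R1). It has a nonzero gradient somewhere. Hence some $F=F_1-\lambda F_2$ vanishes on a hypersurface in $O_1$.

The function $F$ is a combination of differences of $D$ in $s_3$. The same combination for $D'$ is an element $F'\in\mathcal F$, since the terms in $g$ cancel. By (6), $F'=c(\cdot,s_2)F$ on $O_1$. By (R2), $F'$ is a constant multiple of $F$. Since $\{F\ne0\}$ is dense, $c$ does not depend on $s_1$. The same argument applies to $s_2$, so $c$ is constant.

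Put $Z=Y-c\beta V$. Take differences of the identity $D'-cD=0$ in $s_3$. With the notation of (5), we obtain $P_1\bar Z_A\nu-P_0\bar Z_B\nu=0$ on $O_1$. By (R1), $\bar Z_A\nu$ is constant. Therefore $Z$ is orthogonal to

$$e\otimes p_0(s_2,\cdot)\otimes\nu\otimes\bigotimes_{i\ge4}p_{A_i}(s_i,\cdot)$$

for every centered $e$ and all $s_i\in O_i$. By the density consequences of (R1), $Z$ is orthogonal to every product with centered factors in positions 1 and 3. Hence $Z$ is additive. □

### A.3 Identification

**Proof of Theorem 1.** Let $p$ be rich. By Lemmas 4 and 5, there is a pivot $C^*$.

(i) Fix $(s_1,s_2)$ close to $(s_1^*,s_2^*)$. Since $\nabla_3D\ne0$, each of $A$ and $B$ is uniquely optimal on an open set of states of the other items. An index policy ranks items 1 and 2 using only $(s_1,s_2)$, so it errs on one of these sets. Fubini's theorem concludes.

(ii) The corpus $C_2$ has a positive density. With positive probability, all its items lie in any given ball. On this event, some item is recommended and some item is not. Equality of the conditional laws of $C_3$ therefore gives $p_a(s,\cdot)=p'_a(s,\cdot)$ for a dense set of $s$, for each $a$. By continuity, $p'=p$.

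Almost every corpus has a slate $A(C)$ that is optimal for both objectives. The set of such corpora is closed, so it is all of $\mathcal S^n$.

Put $D'=Q'_A-Q'_B$. Near $C^*$ we have $DD'\ge0$, and $D$ changes sign at each of its zeros. Thus $D'$ vanishes on $\{D=0\}$. Lemma 6 gives $D'=cD$ near $C^*$, and

$$\beta'V'=c\beta V+\sum_if(s_i).$$

We may take $f$ continuous, so that this identity holds everywhere. Put $I=\rho'-c\rho+(P_1-P_0)f$. Every slate $A'$ satisfies

$$Q'_{A'}=cQ_{A'}+I_{A'}+\sum_iP_0f(s_i).\tag{7}$$

Evaluate (7) at $A(C)$ and multiply by $\beta'$. This gives

$$\beta'I_{A(C)}(C)=c(\beta-\beta')V(C)+\sum_i(f-\beta'P_0f)(s_i).\tag{8}$$

Near $C^*$, (7) and $D'=cD$ give $I_A=I_B$. So the left side of (8) is locally a sum of one-item functions.

The function $V=Q_B+\max(D,0)$ is not locally such a sum. Indeed, it fails to be differentiable in $s_3$ exactly on $\{D=0\}$, and this set moves with $s_1$ because $\nabla_1D\ne0$. Hence $c(\beta-\beta')=0$.

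Lemma 2, applied to (8), now shows that $I$ and $f-\beta'P_0f$ are constant. So $f$ is constant, and $\rho'-c\rho$ is constant. The normalization and $DD'\ge0$ force $c=1$. Therefore $\rho'=\rho$ and $\beta'=\beta$. □

### A.4 Stability

**Lemma 7.** *Let $2\le m\le n-2$. A dense set of models in $\mathcal M$ have rich dynamics and a pivot at every state.*

*Proof.* The properties considered here are invariant under positive affine changes of $\rho$. We may therefore perturb $\rho$ freely and normalize afterwards.

For $a\in\{0,1\}$, choose a slate $A^a$ containing 1 but not 2, with $A^a_n=a$. This uses $2\le m\le n-2$. At the corpus $(s,\dots,s,x)$, define

$$\Delta(s,x)=Q_{A^1}-Q_{A^0},\qquad w_a(s,x)=(\nabla_1-\nabla_2)Q_{A^a}.$$

Let $\mathcal O$ be the set of models such that, for every $s$, none of $\Delta(s,\cdot)$, $w_0(s,\cdot)$ and $w_1(s,\cdot)$ vanishes identically. Each of these three conditions is open, by compactness of $\mathcal S$.

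Consider a model in $\mathcal O$ with rich dynamics, and fix $s$. On some ball, $\Delta(s,\cdot)$ has a strict constant sign. There, all optimal slates give item $n$ the same status $a$. The components of $w_a(s,\cdot)$ belong to $\mathcal F$, so $w_a(s,x)\ne0$ at some $x$ in this ball. Lemma 3 with $J=\{1,\dots,n-1\}$, followed by Lemma 5, gives a pivot at $s$. By Lemma 1, it remains to show that each of the three conditions is dense.

We have $\Delta(s,\cdot)\in\rho+\mathcal F$. So the first condition holds whenever $\rho\notin\mathcal F$. It is dense, because $\mathcal F$ is finite-dimensional for finite-rank dynamics.

For $w_a$, write $A=A^a$. Fix a model $M_0$ with rich dynamics, and a state $s_0$ that we take as the origin of a chart. For a smooth centered $\nu$, define in the model $M_0$

$$F(x)=\beta\int V(y)\,\nu(y_1)\prod_{i=2}^{n-1}p_{A_i}(s_0,y_i)\,p_a(x,y_n)\,dy.$$

By Lemma 4(ii) and (R1), we can choose $\nu,x_1,x_2$ with $F(x_1)\ne F(x_2)$.

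Let $0\le\chi\le1$ be smooth, equal to one on $\{|s|\le r\}$, and supported in $\{|s|\le2r\}$. Given $M$ near $M_0$ and $t=(u,v)$ in the unit ball of $\mathbb R^{2d}$, define $M_t$ by changing

$$\rho\ \text{ to }\ \rho+\chi(s)\,u\cdot s,\qquad p_1\ \text{ to }\ p_1+\chi(s)\,(v\cdot s)\,\nu(y).$$

For small $r$, the latter is a positive transition density. In the supremum norm, the reward and dynamics are $Kr$-Lipschitz in $t$. By the Bellman contraction, so is the value.

For $|s|\le r$, let $\Phi(s,t)=(w_a(s,x_1),w_a(s,x_2))$, computed in $M_t$. At the corpus $(s,\dots,s,x)$,

$$w_a=\nabla\rho(s)+\beta\int V(y)\big[\nabla p_1(s,y_1)p_0(s,y_2)-p_1(s,y_1)\nabla p_0(s,y_2)\big]\prod_{i\ge3}p_{A_i}(s_i,y_i)\,dy.$$

The perturbation adds $u$ to $\nabla\rho$ and $v\nu$ to $\nabla p_1$. Consequently,

$$|\Phi(s,t)-\Phi(s,t')-\Lambda(t-t')|\le K\big(r+\|M-M_0\|\big)|t-t'|,$$

where $\Lambda(u,v)=(u+F(x_1)v,\ u+F(x_2)v)$ is invertible. For small $r$ and $M$ close to $M_0$, we get $|\Phi(s,t)-\Phi(s,t')|\ge\kappa|t-t'|$.

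Since $k\ge2$, the map $\Phi$ is Lipschitz in $s$. On its zero set, $t$ is therefore a Lipschitz function of $s\in\mathbb R^d$. So the parameters $t$ for which $\Phi(\cdot,t)$ has a zero form a null subset of $\mathbb R^{2d}$.

Hence the condition on $w_a$, restricted to $|s|\le r$, is open and dense in a neighborhood of $M_0$. Finitely many such balls cover $\mathcal S$, and the models $M_0$ are dense. The lemma follows. □

**Proof of Theorem 2.** Fix a model $M_0$ given by Lemma 7. We prove (1) with a single constant on a neighborhood of $M_0$. The union of these neighborhoods is $\mathcal G$.

Write $L'=\|\rho'\|_\infty\ge1$. Let $\Gamma$ be the integral in (1), and let $A(C)$ be a measurable minimizer of its integrand. Set $\gamma=L'(\tau^2+\Gamma)^{1/2}$.

*Step 1: a priori bounds.* For any policy $\pi$, its transition operator $P_\pi$ has density between $\kappa$ and $1/\kappa$. It therefore contracts the oscillation $\operatorname{osc}=\sup-\inf$ by the factor $1-\kappa$. If bounded functions satisfy $U=H+\beta'P_\pi U$, then $U-H=\beta'P_\pi H+\beta'P_\pi(U-H)$. Hence

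$$\operatorname{osc}(U-H)\le K\|H\|_1,\tag{9}$$

uniformly in $\beta'\le1$. In particular, $\operatorname{osc}V'\le KL'$, and all the regrets $R'_A$ are at most $KL'$.

Define

$$c=\langle\rho',\rho\rangle,\quad g=\rho'-c\rho,\quad b=c(\beta'-\beta),\quad\varepsilon=\|g\|_2+|b|,$$

$$U=V'-cV,\qquad Y=\beta'U+bV.$$

Then $g$ is orthogonal to $1$ and $\rho$. Every slate satisfies $Q'_A-cQ_A=g_A+P_AY$. Thus

$$U=g_{A(C)}+P_{A(C)}Y+\zeta,\qquad\zeta=R'_{A(C)}-cR_{A(C)}.\tag{10}$$

The integrand of $\Gamma$ is at most $KL'$, and $|\zeta|$ exceeds it by at most $\tau$. So $\|\zeta\|_2\le K\gamma$. Applying (9) to (10) gives

$$\Big\|U-\int U\Big\|_2\le K(\varepsilon+\gamma).\tag{11}$$

*Step 2: the decision boundary.* Around a pivot, write $C=(z,t)$, where $t$ is a coordinate of $s_3$ with $\partial_tD\ne0$. Choose a product neighborhood on which:

- $|\partial_tD|\ge\kappa$;
- the zero set of $D$ is a graph $t=t(z)$ that stays away from the ends of the $t$-interval;
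- all slates other than $A$ and $B$ have regret at least $\kappa$.

Choose finitely many such *boxes* whose first factors $O_1$ cover $\mathcal S$. The three properties persist for models near $M_0$.

Put $D'=Q'_A-Q'_B$ and $e(z)=|D'(z,t(z))|\le KL'$. The function $D'$ is $KL'$-Lipschitz in $t$, because $\rho'(s_3)$ cancels.

Suppose that $e(z)>4\tau$. On one side of $t(z)$ there is an interval of length $\kappa e(z)/L'$ on which $DD'<0$ and $|D'|\ge e(z)/2$. There, the integrand of $\Gamma$ is at least $\min(|D|,e(z)/4,\kappa)$, hence at least a constant times $|t-t(z)|$. Its integral over the interval is at least $\kappa e(z)^2/L'^2$. Integrating in $z$, and including the points where $e(z)\le4\tau$, gives on every box

$$\int\big|g(s_1)-g(s_2)+(P_A-P_B)Y(z,t(z))\big|^2dz=\int e(z)^2dz\le K\gamma^2.\tag{12}$$

*Step 3: compactness.* We claim that $\varepsilon\le K\gamma$ near $M_0$. Otherwise, there are models $M_\ell\to M_0$, competing objectives and values of $\tau$ with $\gamma_\ell/\varepsilon_\ell\to0$. Since $\varepsilon_\ell\le2$, we also have $\gamma_\ell\to0$.

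In this step and the next, $\rho,\beta,V,Q,P$ refer to $M_0$, and $g,b,U,Y,\beta'$ denote limits. By (11), along a subsequence,

$$g_\ell/\varepsilon_\ell\rightharpoonup g,\qquad\Big(U_\ell-\int U_\ell\Big)\Big/\varepsilon_\ell\rightharpoonup U$$

weakly in $L^2$, while $b_\ell/\varepsilon_\ell\to b$ and $\beta'_\ell\to\beta'\in[0,1]$. Put $Y=\beta'U+bV$.

The operators $P_A$ are compact from $L^2$ to the continuous functions, and the kernels converge uniformly. So $P_A^\ell Y_\ell/\varepsilon_\ell\to P_AY$ uniformly, after subtracting constants independent of $A$. The graphs $t_\ell(z)$ also converge uniformly.

By (12), $(g_\ell(s_1)-g_\ell(s_2))/\varepsilon_\ell$ converges strongly in $L^2(dz)$ on each box. Averaging over all variables except $s_1$ shows that $g_\ell/\varepsilon_\ell$ converges strongly on $O_1$. These sets cover $\mathcal S$. Therefore

$$\|g\|_2+|b|=1,\qquad g\perp1,\qquad g\perp\rho.\tag{13}$$

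Moreover, on each box and for almost every $z$,

$$g(s_1)-g(s_2)+(P_A-P_B)Y(z,t(z))=0.\tag{14}$$

Averaging (14) in the same way shows that $g$ has a continuous version. For this version, (14) holds for every $z$.

*Step 4: rigidity.* Lemma 6, applied at one pivot, gives $Y=\mu\beta V+\sum_if(s_i)$ for some $\mu$ and $f$. With $I=g-\mu\rho+(P_1-P_0)f$, every slate satisfies

$$g_A+P_AY=\mu Q_A+I_A+\sum_iP_0f(s_i).$$

By (14), $I(s_1)=I(s_2)$ on every box. So $I$ is locally constant, and hence constant because $\mathcal S$ is connected.

Divide (10) by $\varepsilon_\ell$ and pass to the limit. Since $\Gamma_\ell\to0$, we have $Q_{A_\ell(C)}\to V$ in $L^2$. We obtain

$$U=\mu V+\sum_iP_0f(s_i)+\text{const}.$$

Substituting into $Y=\beta'U+bV$ gives

$$(\mu\beta'+b-\mu\beta)V=\sum_i(f-\beta'P_0f)(s_i)+\text{const}.$$

By Lemma 4(ii), $V$ is not additive. So $b=\mu(\beta-\beta')$, and $f-\beta'P_0f$ is constant. Since $P_0$ strictly contracts oscillations, $f$ is constant, even if $\beta'=1$.

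Then $g-\mu\rho$ is constant. The orthogonality in (13) gives $g=0$ and $\mu=0$, and hence $b=0$. This contradicts (13) and proves the claim.

*Step 5: the sign of $c$.* Return to the notation of Step 1. Distances between objectives are bounded, so we may assume that $\gamma$ is small. Then $|c|=(1-\|g\|_2^2)^{1/2}\ge1/2$. By (10), every slate satisfies

$$R'_A-cR_A=g_{A(C)}-g_A+(P_{A(C)}-P_A)Y+\zeta.$$

By (11) and the claim, the right side has $L^2$ norm at most $K\gamma$.

If $c<0$, this forces $\|R_A\|_2\le K\gamma$ for every slate. That is impossible for small $\gamma$, since some slate has regret at least $\kappa$ on a box. So $c\ge1/2$. Finally, $\|\rho'-\rho\|_2\le2\|g\|_2$ and $|\beta'-\beta|\le2|b|$, which gives (1). □

**Proof of Theorem 3.** Fix a model and a smooth centered $g\perp\rho$ with $\|g\|_2=1$. Let $V^t$ and $R^t$ correspond to the reward $\rho+tg$.

For each $C$, the map $t\mapsto V^t(C)$ is convex, as a supremum of affine functions. So

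$$W=V^t+V^{t+2\varepsilon}-2V^{t+\varepsilon}\ge0.$$

The convex function $t\mapsto\int V^t$ has a second-order expansion at almost every $t$. At such a $t$, we have $\int W=O(\varepsilon^2)$.

Let $A=A(C)$ be optimal for the reward $\rho+(t+\varepsilon)g$. The Bellman equations give

$$R_A^t+R_A^{t+2\varepsilon}=W-\beta P_AW\le W.$$

Both regrets thus have mean $O(\varepsilon^2)$ under any bounded density. They are uniformly $O(\varepsilon)$, because $V^t$ is Lipschitz in $t$.

After normalization, the rewards at $t$ and $t+2\varepsilon$ are at distance of order $\varepsilon$, both in $L^2$ and in $C^k$. Since $t$ can be arbitrarily small, the resulting models are dense. □

### A.5 Estimation and Testing

**Proof of Theorem 4.** We may assume that $N$ is large, since distances are bounded.

*Both actions are observed at every state.* The density of $C=C_2$ lies between $\kappa$ and $1/\kappa$. Consider a box from Step 2 above, and fix $a$. Near one end of its $t$-interval, every slate with $A_1\ne a$ has regret at least $\kappa$.

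Take $\eta_0=\kappa/2$. Markov's inequality gives $\mathbb P(A_1=a\mid C)\ge1/2$ on that part of the box. The first factors of the boxes cover $\mathcal S$. Hence the measure $\mathbb P(s_1\in\cdot\,,A_1=a)$ has a density bounded above and below by positive constants.

*Dynamics.* Rounding Taylor coefficients on balls of radius comparable to $h$ shows that each net used by the estimator has log-cardinality at most

$$Kh^{-d}\log N=KNh^d\delta^2.$$

The difference between the loss (2) at $q$ and at $p_a$ has mean

$$\mathcal L(q)=\mathbb E\big[\mathbf 1\{s_1\in O,A_1=a\}\,\|q(s_1,\cdot)-p_a(s_1,\cdot)\|_2^2\big].$$

This difference is bounded by $K$, and its second moment is at most $K\mathcal L(q)$. Some element of the net has $\mathcal L(q)\le Kh^d\delta^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, every local minimizer $\hat q$ satisfies $\mathcal L(\hat q)\le Kh^d\delta^2$.

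For a function $u$ with bounded $C^k$ norm, Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ give

$$\sup_O|u|^2\le K\Big(h^{-d}\int_Ou^2+h^{2k}\Big).$$

Apply this to $u=(\hat q-p_a)(\cdot,y)$ and integrate in $y$. With the density lower bound above, we obtain

$$\sup_{s,a}\|\hat p_a(s,\cdot)-p_a(s,\cdot)\|_1\le K\delta.$$

By the Bellman contraction, $|\hat R'_A-R'_A|\le K\delta$ uniformly over corpora, slates and admissible objectives.

*Objective.* Condition on the first half of the sample and on this event. The losses $(\hat R'_A-\tau)_+$ are nonnegative and bounded. Bernstein's inequality and a union bound give the following, with probability at least $1-1/N$. For every candidate $(\tau,\theta')$, the empirical mean and the expectation of this loss are each at most twice the other plus $K\delta^2$.

Take the element of the net closest to $\theta$, and take $\tau$ to be a sufficiently large constant multiple of $\delta$. Its loss is pointwise at most $R_A$. The minimum of the empirical criterion (3) is therefore at most $K(\eta+\delta^2)$.

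Let primes now refer to $\hat\theta$. For a fresh observation $(C,A)$, we obtain

$$\hat\tau^2+\mathbb E(\hat R'_A-\hat\tau)_+\le K(\eta+\delta^2).$$

Put $\tau=\hat\tau+K\delta$, so that $(R'_A-\tau)_+\le(\hat R'_A-\hat\tau)_+$. Since the density of $C$ is bounded below,

$$\tau^2+\int\min_A\big[R_A+(R'_A-\tau)_+\big]\,dC\le K(\eta+\delta^2).$$

Theorem 2 concludes the proof. All constants used are locally uniform in the model. □

**Proof of Theorem 5.** Apply Theorem 4 with $\eta=0$ in each episode. With probability at least $1-4/N$, the two estimation errors sum to at most $K\delta$. This is less than $\delta\log N$ once $\log N>K$. Both claims follow from the triangle inequality. □
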